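\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Limits of Statistical Inference for Sparsely Observed Lotka-Volterra Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the rate constants of a stochastic Lotka-Volterra process, started away from equilibrium, can be estimated from a fixed number $n+1\ge4$ of observations lying at least a time $\Delta$ apart. Both $\Delta$ and the system size $\Omega$ are large, and the experiment lasts for a time $o(\Omega)$. The minimax error is of order $(\Delta/\Omega)^{1/2}$ for $\Delta\ll\Omega^{(n-1)/(3n-1)}$. Above this scale it jumps to $\min\{1,\Delta^3/\Omega\}^{(n-1)/2}$, even for exact and adaptively timed observations. With equal gaps no estimator is consistent. The Gaussian solution of the backward equation gives the asymptotically exact state posterior across one gap if $\Delta\ll\Omega^{1/5}$, whereas no Gaussian does so if $\Delta\gg\Omega^{1/5}$.
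\end{abstract}

\maketitle

Populations of molecules or animals which change through random reaction events are commonly described by Markov jump processes. When the typical population size $\Omega$ is large, the system size expansion replaces such a process by a deterministic rate equation with Gaussian fluctuations \cite{vK,EK}.

Ruttor and Opper \cite{RO} applied this expansion to the backward equation and obtained a fast approximation to the likelihood of sparse and noisy data. Their first test was to estimate the four rate constants of a Lotka-Volterra process from 11 equally spaced observations. Forward versions of the approximation are also in wide use \cite{Kom,FGS}. For fixed observation times and identifiable models, the theory of small noise diffusions gives errors of order $\Omega^{-1/2}$ \cite{GLV}. For long times, Minas and Rand \cite{MR} have corrected the expansion for the drift of the phase along an attracting limit cycle. Lotka-Volterra oscillations are of a different kind. Their amplitude, and with it their frequency, diffuses until a species dies out after a time of order $\Omega$ \cite{PK}.

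This raises the question of how sparse the data may become before the Gaussian method fails, and how much further any other method could go. In this Letter we answer it for the Lotka-Volterra example, with a fixed number of observations taken long before extinction. We prove lower bounds for all estimators and all choices of observation times, and construct an estimator which attains them up to constant factors. To our knowledge, no such bounds were available for gaps which grow with the system size.

The state $\mathbf{x}=(x_1,x_2)$ counts prey and predators. As in \cite{RO}, but with the system size made explicit, the reactions and their rates are
\begin{equation}
\begin{array}{rclcl}
X_1&\to&2X_1&:&h_1=\alpha x_1\,,\\
X_1&\to&\emptyset&:&h_2=\beta x_1x_2/\Omega\,,\\
X_2&\to&2X_2&:&h_3=\delta x_1x_2/\Omega\,,\\
X_2&\to&\emptyset&:&h_4=\gamma x_2\,.
\end{array}
\end{equation}
The concentration $\mathbf{z}=\mathbf{x}/\Omega$ has drift $\mathbf{f}$ and diffusion matrix $\mathbf{D}/\Omega$, where
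\begin{align*}
\mathbf{f}&=(\alpha z_1-\beta z_1z_2,\ \delta z_1z_2-\gamma z_2)\,,\\
\mathbf{D}&=\mathrm{diag}(\alpha z_1+\beta z_1z_2,\ \delta z_1z_2+\gamma z_2)\,.
\end{align*}
The unknown $\theta=(\alpha,\beta,\gamma,\delta)$ lies in a compact box $\Theta\subset(0,\infty)^4$ with nonempty interior. The process starts at $\lfloor\Omega\mathbf{z}_0\rfloor$, where $\mathbf{z}_0\in(0,\infty)^2$ is not an equilibrium for any $\theta\in\Theta$.

At times $0=t_0<\dots<t_n$ we record $\mathbf{y}_j$, which is $\mathbf{z}(t_j)$ plus independent Gaussian noise of covariance $(\sigma/\Omega)^2\mathbf{I}$. We assume $\sigma=O(\sqrt\Omega)$ and allow $\sigma=0$. A \emph{design} is a rule for choosing the times such that all gaps $G_j=t_j-t_{j-1}$ are at least $\Delta$ and $t_n\le T$. It may use randomization and earlier observations. Throughout, $n\ge3$ is fixed, and as $\Omega\to\infty$,
\begin{equation}
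\Delta\to\infty\,,\qquad 3n\Delta\le T=o(\Omega)\,.
\label{regime}
\end{equation}
We write $u\ll v$ for $u/v\to0$, and set
\begin{equation}
\epsilon=\sqrt{\Delta^3/\Omega}\,,\quad \bar\epsilon=\min\{\epsilon,1\}\,,\quad \kappa_n=\frac{n-1}{3n-1}\,.
\end{equation}
Our main result is that the best possible error has the order
\begin{equation}
\mathcal{E}=\begin{cases}\sqrt{\Delta/\Omega}&\text{if }\Delta\ll\Omega^{\kappa_n}\,,\\[1mm]
\bar\epsilon^{\,n-1}&\text{if }\Delta\gg\Omega^{\kappa_n}\,.\end{cases}
\label{rate}
\end{equation}
The two cases are equivalent to $\Delta\bar\epsilon^{\,n-1}\to0$ and $\Delta\bar\epsilon^{\,n-1}\to\infty$. The precise statements are as follows.

(I) \emph{Assume either case of (\ref{rate}). For each $\eta>0$ there are $c,C>0$ with the following properties for large $\Omega$. For every design and every estimator $\hat\theta_i$ of any one rate constant, some $\theta\in\Theta$ has
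\begin{equation}
\mathrm{P}_\theta(|\hat\theta_i-\theta_i|\le c\,\mathcal{E})\le\eta\,.
\label{lower}
\end{equation}
Conversely, there are a randomized design, independent of the data, and an estimator $\hat\theta$ such that for all $\theta\in\Theta$
\begin{equation}
\mathrm{P}_\theta(|\hat\theta-\theta|\le C\,\mathcal{E})\ge1-\eta\,.
\label{upper}
\end{equation}}

(II) \emph{For designs with $G_1=\dots=G_n$, the bound (\ref{lower}) holds with $\mathcal{E}$ replaced by $1$ in the whole regime (\ref{regime}).}

The third result concerns the approximation of \cite{RO} itself. For one observation $\mathbf{y}$ at time $\Delta$, it replaces the solution $r_0(\mathbf{x})=p(\mathbf{y}|\mathbf{x}(0)=\mathbf{x})$ of the backward equation by a multiple of the Gaussian density $\mathcal{N}(\mathbf{b}(0),\mathbf{S}(0))$ in $\mathbf{x}/\Omega$. Here
\begin{equation}
\dot{\mathbf{b}}=\mathbf{f}(\mathbf{b})\,,\qquad
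\dot{\mathbf{S}}=\mathbf{A}\mathbf{S}+\mathbf{S}\mathbf{A}^\top-\mathbf{D}(\mathbf{b})/\Omega\,,
\label{RO}
\end{equation}
$\mathbf{A}$ is the Jacobian of $\mathbf{f}$ at $\mathbf{b}$, and the end conditions are $\mathbf{b}(\Delta)=\mathbf{y}$ and $\mathbf{S}(\Delta)=(\sigma/\Omega)^2\mathbf{I}$. By an \emph{annulus} we mean the closed region between two distinct periodic orbits of $\mathbf{f}$.

(III) \emph{Fix $\theta$ and an annulus $\mathcal{A}$. Draw $\zeta$ uniformly from $\mathcal{A}$ and start at $\lfloor\Omega\zeta\rfloor$, so that the posterior of $\zeta$ given $\mathbf{y}$ is proportional to $r_0(\lfloor\Omega\zeta\rfloor)$ on $\mathcal{A}$. If $1\ll\Delta\ll\Omega^{1/5}$, its total variation distance from $\mathcal{N}(\mathbf{b}(0),\mathbf{S}(0))$ tends to $0$ in probability. If $\Omega^{1/5}\ll\Delta\ll\Omega$, its distance from the set of all Gaussians tends to $1$ in probability.}

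The proofs use coordinates adapted to the oscillation. The rate equation conserves the strictly convex function
\begin{equation}
H=\theta\cdot\mathbf{F}(\mathbf{z})\,,\quad \mathbf{F}=(-\ln z_2,\,z_2,\,-\ln z_1,\,z_1)\,.
\end{equation}
Its level curves are periodic orbits, and the period has a positive derivative with respect to $H$ \cite{period}. Let $\omega(\mathbf{z})$ be the angular frequency of the orbit through $\mathbf{z}$. Let $\phi(\mathbf{z})$, defined modulo $2\pi$, be $\omega$ times the travel time from the ray $z_2=\alpha/\beta$, $z_1>\gamma/\delta$. Then $(\omega,\phi)$ are analytic coordinates on every annulus, they depend smoothly on $\theta$, and the rate equation reads $\dot\omega=0$, $\dot\phi=\omega$. Multiplying $\theta$ by $\lambda$ speeds up the process by the factor $\lambda$. It multiplies $\omega$ by $\lambda$ and leaves $\phi$ unchanged.

Start the process in an annulus and stop it on leaving a slightly larger one. A smooth function $g(\mathbf{z})$ then has drift $\mathbf{f}\cdot\nabla g+O(1/\Omega)$ and a martingale part of variance $O(t/\Omega)$. Follow $\phi$ along the path as a real number. Doob's inequality gives, for $t\le\Omega$ and up to the stopping time,
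\begin{equation}
\begin{split}
\mathrm{E}\sup_{s\le t}|\omega(s)-\omega(0)|^2&\le Ct/\Omega\,,\\
\mathrm{E}\sup_{s\le t}|\phi(s)-\phi(0)-\omega(0)s|^2&\le C(t+t^3)/\Omega\,.
\end{split}
\label{diff}
\end{equation}
The term $t^3$ comes from integrating the first bound. Constants $C$ may change from line to line and are locally uniform in $\theta$. By (\ref{diff}), an exit before time $2T$ has probability $o(1)$. Moments below are always restricted to the event that no exit has occurred.

The central step is a converse of (\ref{diff}): displacements well below these fluctuations cannot be detected, even by counting every individual. Let $P_t(\mathbf{z})$ be the law at time $t$ from the initial state $\mathbf{z}$. Write $\|\cdot\|$ for total variation distance, with values in $[0,1]$, and $|\cdot|_\circ$ for the distance to $2\pi\mathbb{Z}$.

\emph{Fix $\theta$, an annulus and $\eta>0$. There is $c>0$ such that for large $\Omega$, all $t\in[\Delta,2T]$ and all states $\mathbf{z},\mathbf{z}'$ in the annulus,
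\begin{equation}
\left.\begin{array}{r}|\omega-\omega'|\le c\sqrt{t/\Omega}\\[1mm] |\phi-\phi'|_\circ\le c\sqrt{t^3/\Omega}\end{array}\right\}
\Rightarrow\|P_t(\mathbf{z})-P_t(\mathbf{z}')\|\le\eta\,.
\label{key}
\end{equation}}

To prove this, we steer one copy of the process onto another within a time $\tau$, where $1\ll\tau\le\Omega^{1/3}$. Couplings by change of measure of this type are known for degenerate diffusions \cite{GW}. Here we must also control the mismatch between two sets of jumps with state dependent rates.

Each reaction fires in both copies simultaneously at the smaller of its two rates, and in one copy alone at the excess rate. In the primed copy, reaction $i$ also fires at an extra rate $\Omega v_i\ge0$. These extra rates are switched off if either copy leaves the larger annulus. The relative entropy of the controlled primed path with respect to the uncontrolled one is at most
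\begin{equation}
C\Omega\;\mathrm{E}\int_0^\tau\sum_iv_i^2\,dt\,.
\label{cost}
\end{equation}
This follows from the likelihood ratio formula for point processes \cite{Bre}, from $(h+k)\ln(1+k/h)-k\le k^2/h$, and from $h_i\ge\Omega/C$. By Jensen's inequality it remains valid when $v_i$ depends on both copies.

Put $a=\omega'-\omega$ and $d=\phi'-\phi$, with $|d(0)|\le\pi$, and suppose that
\[
\chi=\Omega\,[a(0)^2/\tau+d(0)^2/\tau^3]
\]
stays bounded. As long as the remaining time $s=\tau-t$ exceeds $1$, define
\[
p=d/s\,,\qquad q=a+5p\,,\qquad u=(19p-9q)/s\,.
\]
The four reactions are the four unit steps of the lattice. Taking for $v_i$ the positive and negative parts of the components of $u\,\partial\mathbf{z}/\partial\omega$ at the primed state therefore adds this vector to the drift.

Let $R^2=p^2+q^2$, so that $|a|+|d|+|u|\le CsR$. The $O(1/\Omega)$ drift corrections have Lipschitz constants $O(1/\Omega)$. Hence $(a,d)$ has drift $(u,a)+O(sR/\Omega)$. Without the error term this means
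\[
\dot p=(q-4p)/s\,,\qquad\dot q=-(p+4q)/s\,,
\]
which contributes $-8R^2/s$ to the drift of $R^2$. Simultaneous jumps have rate $O(\Omega)$ and change $(a,d)$ by $O(\min\{1,sR\}/\Omega)$. All other jumps have rate $O(\Omega sR)$ and size $O(1/\Omega)$. For large $\Omega$, the drift of $R^2$ is thus at most
\[
-\frac{8R^2}{s}+\frac{CsR^2}{\Omega}+\frac{CsR}{\Omega}\le-\frac{6R^2}{s}+\frac{Cs^3}{\Omega^2}\,,
\]
where we used $s\le\Omega^{1/3}$ and Young's inequality. The drift of $R^2/s^5$ is then at most $C/(s\Omega)^2$. Since $R(0)^2\le C\chi\tau/\Omega$, integration gives
\begin{equation}
\mathrm{E}R^2\le C\left(\frac{\chi s^5}{\Omega\tau^4}+\frac{s^4}{\Omega^2}\right).
\label{R}
\end{equation}
As $v_i\le CR/s$, this stage contributes at most $C(\chi+\tau^3/\Omega)$ to (\ref{cost}).

At $s=1$, the lattice distance $Y=|x_1-x_1'|+|x_2-x_2'|$ has mean $o(\sqrt\Omega)$ by (\ref{R}). In the last unit of time we let the primed copy step towards the other at the extra rate $\sqrt\Omega$ until they meet. From then on they move together. Before the meeting, $Y$ has drift at most $CY-\sqrt\Omega$. Optional stopping for $e^{-Ct}Y$, with $t$ counted from the start of this stage, shows that the control acts for a mean time $o(1)$. Its contribution to (\ref{cost}) is therefore $o(1)$, and so is the probability that the copies neither meet nor exit.

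An exit of the controlled copy has probability $o(1)$ too, because bounded relative entropy preserves events of vanishing probability. Two laws with relative entropy $k$ have distance at most $(1-e^{-k})^{1/2}$ \cite{Tsy}. Consequently
\begin{equation}
\|P_\tau(\mathbf{z})-P_\tau(\mathbf{z}')\|\le\big[1-e^{-C(\chi+\tau^3/\Omega)}\big]^{1/2}+o(1)\,.
\label{step}
\end{equation}

We deduce (\ref{key}) first for $t>L\Omega^{1/3}$, where $L$ is a large constant. If $|a|\le\Omega^{-1/3}$ and $\tau=\Omega^{1/3}$, then $\chi\le1+\pi^2$ whatever the phases are. By (\ref{step}), applied to a larger annulus, two uncontrolled copies can then be coupled so that they agree after time $\tau$ with probability at least some $p_0>0$. We make up to $m$ such attempts. Before each attempt we let the copies run independently until $|a|\le\Omega^{-1/3}$.

During such a wait, $a$ has drift and jumps of size $O(1/\Omega)$. Its variance grows at a rate of at least $1/(C\Omega)$, since $\nabla\omega\ne0$. Set $a_*=\sqrt{t/\Omega}=o(1)$. By Taylor's formula, $|a|^{1/2}$ has drift at most $-1/(C\Omega a_*^{3/2})$ while $\Omega^{-1/3}<|a|<a_*$. By optional stopping, a wait which starts from $a$ reaches $a_*$ with probability at most $(|a|/a_*)^{1/2}$, and it leaves this range after a mean time of at most $Ct(|a|/a_*)^{1/2}$. Apart from exits, it thus lasts longer than $t/2m$ with probability at most $Cm(|a|/a_*)^{1/2}$.

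The first wait starts with $|a|/a_*\le c$. By (\ref{diff}), the later ones start with $\mathrm{E}|a|/a_*\le CL^{-1/2}$. For $L\ge2m$ the attempts themselves take at most $t/2$. The copies therefore differ at time $t$ with probability at most
\[
(1-p_0)^m+Cm\sqrt c+Cm^2L^{-1/4}+o(1)\,.
\]
Choosing $m$, and then $L$ and $c$, makes this smaller than $\eta$.

For $t\le L\Omega^{1/3}$ we use (\ref{step}) with $\tau=\rho t$ and $\rho\le1/L$, noting that the distance cannot increase afterwards. Now $\chi+\tau^3/\Omega\le2c^2/\rho^3+(\rho L)^3$. This is small if we first take $\rho$ small and then decrease $c$. The proof of (\ref{key}) is complete.

It follows that a delay by almost a whole number of periods is invisible. Indeed, $P_{t+s}(\mathbf{z})$ is the average of $P_t(\mathbf{z}(s))$. Combining (\ref{diff}), Chebyshev's inequality and (\ref{key}) gives, for each $\eta$, a new constant $c\in(0,1)$ such that in the same range of $t$ and $\mathbf{z}$
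\begin{equation}
\left.\begin{array}{r}0\le s\le ct\\[1mm] |\omega(\mathbf{z})s|_\circ\le c\sqrt{t^3/\Omega}\end{array}\right\}
\Rightarrow\|P_{t+s}(\mathbf{z})-P_t(\mathbf{z})\|\le\eta\,.
\label{shift}
\end{equation}

We can now prove the lower bound (\ref{lower}). Fix $\theta^*$ in the interior of $\Theta$ and an annulus for $\theta^*$ with $\mathbf{z}_0$ in its interior. Let $\omega$ and $P_t$ refer to $\theta^*$. Take $\theta=\lambda\theta^*$ with $\lambda$ uniform on $[1,1+c]$, decreasing $c$ if necessary so that $\theta\in\Theta$. A gap $G$ then has transition law $P_{\lambda G}$, and an estimate of any rate constant gives an estimate $\hat\lambda$. It suffices to bound the probability of success averaged over $\lambda$. Since $\eta$ is arbitrary, a bound by a fixed multiple of $\eta$ will do.

Cut the circle into $K=\lceil2\pi/(c\bar\epsilon)\rceil$ equal arcs, closed on the left and open on the right. Given the present state $\mathbf{z}$ and the next gap $G$, call the arc containing $\lambda G\omega(\mathbf{z})$ the \emph{label} of $\lambda$. Modify the experiment by using in each gap, instead of $\lambda$, the smallest value in $[1,1+c]$ with the same label. Outside the annulus, use the value $1$ and a fixed label. By (\ref{shift}), the two experiments can be coupled gap by gap so that they differ with probability at most $n\eta+o(1)$.

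Generate the transitions, the noise and all randomization of the modified experiment from a random seed independent of $\lambda$. For a fixed seed, $\hat\lambda$ is a function of the $n$ labels, even for an adaptive design. Moreover, $G_1$ is fixed. The values of $\lambda$ with a given first label therefore lie in a periodic set of density $1/K$ and period at most $C/\Delta$. This set meets an interval of length $2r$ in measure at most $(2r+C/\Delta)/K$. Summing over the $K^n$ sequences of labels, we find for the original experiment
\begin{equation}
\mathrm{P}(|\hat\lambda-\lambda|\le r)\le\frac{K^{n-1}}{c}\Big(2r+\frac C\Delta\Big)+n\eta+o(1)\,.
\label{count}
\end{equation}
If $\Delta\gg\Omega^{\kappa_n}$, then $K^{n-1}/\Delta\to0$. Taking for $r$ a small multiple of $\bar\epsilon^{\,n-1}$ proves (\ref{lower}) in this case.

For the other case, let $\lambda$ be uniform on $[1,1+c'\sqrt{\Delta/\Omega}]$, where $c'\max\omega\le c$. For every $G\in[\Delta,T]$, (\ref{shift}) applies with $t=G$ and $s=(\lambda-1)G$. Up to an error $n\eta+o(1)$, the data are then independent of $\lambda$. The probability of success is at most $2r/(c'\sqrt{\Delta/\Omega})+n\eta+o(1)$, which gives (\ref{lower}) again.

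For equal gaps $G$ the first label alone suffices. By (\ref{diff}) there is a constant $B\ge1$ such that, with probability at least $1-\eta$,
\[
|\omega(t_j)-\omega(0)|\le B\sqrt{G/\Omega}\quad\text{for all }j\,.
\]
Let $\lambda$ be uniform on $[1,1+c/2B]$ and define the first label with $2K$ arcs. Use the smallest value $\lambda_1$ with this label in all gaps. On the event above, $s=(\lambda-\lambda_1)G$ satisfies
\[
|\omega(t_j)s|_\circ\le c\bar\epsilon/2+sB\sqrt{G/\Omega}\le c\sqrt{G^3/\Omega}\,,
\]
so that (\ref{shift}) applies in every gap. Counting as before bounds the probability of success by $(2B/c)(2r+C/\Delta)+(n+1)\eta+o(1)$. A small constant $r$ proves (II).

We next construct an estimator which satisfies (\ref{upper}). We may assume $\epsilon\le\epsilon_0$ for a small constant $\epsilon_0(\eta)$, since otherwise $\mathcal{E}$ is of order one and a constant estimate will do. Write $\omega_0=\omega_\theta(\mathbf{z}_0)$ and $u_0=1/(3\max_\Theta\omega_0)$. Choose the gaps
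\begin{equation}
G_j=\Delta+\ell_j+U_j\,,
\label{design}
\end{equation}
where the $U_j$ are independent and uniform on $[0,u_0]$. The offsets $\ell_j\in[0,\Delta]$ will be specified below, and the constants found until then do not depend on them.

The direction of $\theta$ is read off from the conservation law. Let $\mathbf{W}$ be the $3\times4$ matrix with rows $\mathbf{F}(\mathbf{y}_j)-\mathbf{F}(\mathbf{y}_0)$, $j=1,2,3$. By (\ref{diff}),
\[
\mathbf{W}\theta=O_P(\sqrt{\Delta/\Omega})\,,\qquad\mathbf{W}=\mathbf{W}_\theta+O_P(\epsilon)\,.
\]
Here $O_P$ denotes a bound in probability, uniform in $\theta$. The matrix $\mathbf{W}_\theta$ is built in the same way from the points of the orbit through $\mathbf{z}_0$ with phases $\phi(\mathbf{z}_0)+\omega_0t_j$.

For suitable phases, $\mathbf{W}_\theta$ has rank three. To see this, suppose that $\mathbf{k}\cdot\mathbf{F}$ is constant on the orbit. Its time derivative
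\[
(k_4z_1-k_3)(\alpha-\beta z_2)+(k_2z_2-k_1)(\delta z_1-\gamma)
\]
is affine in $z_2$ and vanishes twice on each vertical line through the interior of the orbit. It therefore vanishes identically. Setting $z_1=\gamma/\delta$ gives $(k_3,k_4)\propto(\gamma,\delta)$, and substituting back gives $\mathbf{k}\propto\theta$.

Thus $\det(\mathbf{W}_\theta\mathbf{W}_\theta^\top)$ is a nonzero analytic function of the three phases, and its zeros form a null set. By continuity and compactness of $\Theta$, the set where it is below $\rho$ has a measure which tends to zero with $\rho$, uniformly in $\theta$. The $U_j$ give the three phases a bounded joint density. For small $\epsilon_0$, the third singular value of $\mathbf{W}$ is therefore bounded below with probability at least $1-\eta/2$.

Let $\tilde\theta$ be the unit null vector of $\mathbf{W}$ whose components have a positive sum, and put $\psi_j=\phi_{\tilde\theta}(\mathbf{y}_j)-\phi_{\tilde\theta}(\mathbf{y}_{j-1})$. The phase depends only on the direction of $\theta$. Using (\ref{diff}) once more, we obtain a constant $B$ such that, with probability at least $1-\eta$,
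\begin{equation}
\begin{split}
\big|\tilde\theta-\theta/|\theta|\big|+|\mathbf{y}_0-\mathbf{z}_0|&\le B\sqrt{\Delta/\Omega}\,,\\
|\psi_j-\omega_0G_j|_\circ&\le B\epsilon\quad\text{for all }j\,.
\end{split}
\label{good}
\end{equation}

It remains to find the number of completed oscillations. Decrease $\epsilon_0$ so that $6B\epsilon\le1$, and take
\[
\ell_1=0\,,\quad\ell_2=2u_0\,,\quad\ell_{j+1}=\min\Big\{\Delta,\frac{\ell_j}{6B\epsilon}\Big\}\quad(j\ge2)\,.
\]
For $j\ge2$ the difference $g_j=G_j-G_1$ lies in $[\ell_j/2,3\ell_j/2]$. Starting from $\hat\omega_1=0$, let $\hat\omega_j$ be the solution of
\[
\hat\omega_jg_j\equiv\psi_j-\psi_1\pmod{2\pi}
\]
which is closest to $\hat\omega_{j-1}$. On the event (\ref{good}), one solution lies within $2B\epsilon/g_j$ of $\omega_0$. It is the one selected if $g_j|\hat\omega_{j-1}-\omega_0|\le1$, because $1+2B\epsilon<\pi$. This condition holds for $j=2$ since $3u_0\omega_0\le1$. It follows inductively for $j>2$ from $g_j/g_{j-1}\le1/(2B\epsilon)$. Hence
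\begin{equation}
|\hat\omega_n-\omega_0|\le4B\epsilon/\ell_n\le C\max\{\epsilon^{n-1},\epsilon/\Delta\}\,.
\label{ladder}
\end{equation}

If $\Delta\gg\Omega^{\kappa_n}$, the right side is $C\mathcal{E}$ and we put $\hat\omega=\hat\omega_n$. If $\Delta\ll\Omega^{\kappa_n}$, then $G_1|\hat\omega_n-\omega_0|\to0$ and one more step is possible. The solution $\hat\omega$ of $\hat\omega G_1\equiv\psi_1$ closest to $\hat\omega_n$ has error at most $B\epsilon/\Delta=B\mathcal{E}$. In both cases $\sqrt{\Delta/\Omega}\le\mathcal{E}$ for large $\Omega$, so that
\begin{equation}
\hat\theta=\frac{\hat\omega}{\omega_{\tilde\theta}(\mathbf{y}_0)}\,\tilde\theta
\end{equation}
satisfies (\ref{upper}). This completes the proof of (I). The jump in (\ref{rate}) occurs where the last step ceases to be available, and (\ref{count}) shows that no other procedure can replace it.

We turn to (III), beginning with $\Delta\gg\Omega^{1/5}$. By (\ref{diff}) there is a constant $B$ such that, with probability at least $1-\eta$, the point $\zeta$ lies in the thin ring
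\[
\mathcal{R}=\{\mathbf{z}\in\mathcal{A}:|H(\mathbf{z})-H(\mathbf{y})|\le w\}\,,\quad w=B\sqrt{\Delta/\Omega}\,.
\]
The Hessian of $H$ is uniformly positive on the convex hull of $\mathcal{A}$. Every straight line therefore meets $\mathcal{R}$ in a set of length at most $C\sqrt w$.

Consider any Gaussian chosen as a function of $\mathbf{y}$. If its largest standard deviation exceeds $C\sqrt w/\eta$, integration along that axis shows that it gives $\mathcal{R}$ a mass of at most $\eta$. Otherwise it gives mass at least $1-\eta$ to a disc of radius $O(\sqrt w)$. In either case there is such a disc $\mathcal{D}(\mathbf{y})$ for which $\mathcal{R}\setminus\mathcal{D}$ has Gaussian mass at most $\eta$.

Now divide each orbit into equal arcs with a phase length between $c\bar\epsilon/4$ and $c\bar\epsilon/2$, where $c$ is the constant in (\ref{key}), and condition on the arc containing $\zeta$. The phase then has a density of at most $C/(c\bar\epsilon)$. By (\ref{key}), it is independent of $\mathbf{y}$ up to an error $\eta$. Hence
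\[
\mathrm{P}(\zeta\in\mathcal{D})\le\eta+O(\sqrt w/\bar\epsilon)=\eta+o(1)\,,
\]
because $w\to0$ and $\sqrt w/\epsilon=O((\Omega/\Delta^5)^{1/4})$. The mean posterior mass of $\mathcal{R}\setminus\mathcal{D}$ is thus at least $1-2\eta-o(1)$. The mean distance from the chosen Gaussian is at least $1-3\eta-o(1)$, as required.

For $\Delta\ll\Omega^{1/5}$ we reverse time. With $\mu(\mathbf{x})=1/(x_1x_2)$, the product $\mu h_i$ is unchanged by the jump of reaction $i$. Away from the axes, the time reversal with respect to $\mu$ is therefore the process with the same rates $h_i$ and opposite jumps. It obeys (\ref{diff}) with the sense of rotation reversed. Given $\mathbf{x}(\Delta)$ and no exit, $\mathbf{x}(0)$ has the law of this process at time $\Delta$, reweighted by the prior divided by $\mu$. The weight is bounded, and it is asymptotically constant because $\epsilon\to0$. The only exception is for end points near the boundary of $\mathcal{A}$, which have arbitrarily small probability.

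Write $\mathbf{b}=\mathbf{b}(0)$ and $\mathbf{L}=\mathrm{diag}(\Delta/\epsilon,1/\epsilon)$, and introduce
\[
\xi=\mathbf{L}\,\big(\omega(\zeta)-\omega(\mathbf{b}),\ \phi(\zeta)-\phi(\mathbf{b})\big)^\top,
\]
with the phase difference taken in $(-\pi,\pi]$. Computing $\mathbf{b}$ from $\mathbf{z}(\Delta)$ instead of $\mathbf{y}$ changes $\xi$ only by $O_P(\Delta^{-1/2})$.

The reversed path stays within $O_P(\epsilon)$ of a periodic solution. The martingale part of $\omega$ thus has jumps $O(1/\Omega)$ and predictable variation $(\bar Dt+o_P(\Delta))/\Omega$, where $\bar D$ is the time average of $\nabla\omega^\top\mathbf{D}\nabla\omega$ over the orbit. By the functional central limit theorem for martingales with vanishing jumps and deterministic limiting variation \cite{EK}, the rescaled frequency converges to a Brownian motion. The rescaled phase converges to minus its integral. The posterior of $\xi$ therefore approaches $\mathcal{N}(0,\Gamma)$ weakly, in probability, where
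\begin{equation}
\Gamma=\bar D\begin{pmatrix}1&-1/2\\-1/2&1/3\end{pmatrix}.
\end{equation}

This convergence holds in total variation as well. By (\ref{key}), a translation of $\xi$ by at most $c/2$ changes the posterior by at most $\eta+o(1)$ on average over $\mathbf{y}$. The same is then true of convolution with a smooth probability density supported in a disc of radius $c/2$. After this convolution, weak convergence implies convergence in total variation by Scheff\'e's lemma. Finally, the convolution changes $\mathcal{N}(0,\Gamma)$ arbitrarily little when $c$ is small.

To compare with (\ref{RO}), let $\mathbf{J}=\partial(\omega,\phi)/\partial\mathbf{z}$. In these coordinates the backward flow over a time $t$ has the Jacobian $\mathbf{M}_t=\left(\begin{smallmatrix}1&0\\-t&1\end{smallmatrix}\right)$. Solving (\ref{RO}) gives
\begin{multline*}
\mathbf{J}(\mathbf{b})\mathbf{S}(0)\mathbf{J}(\mathbf{b})^\top=\frac{\sigma^2}{\Omega^2}\mathbf{M}_\Delta(\mathbf{J}\mathbf{J}^\top)(\mathbf{y})\mathbf{M}_\Delta^\top\\
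+\frac1\Omega\int_0^\Delta\mathbf{M}_t(\mathbf{J}\mathbf{D}\mathbf{J}^\top)(\mathbf{b}(t))\mathbf{M}_t^\top dt\,.
\end{multline*}
After multiplication by $\mathbf{L}$ on both sides, averaging over periods turns this into $\Gamma+O(1/\Delta)$. Under $\mathcal{N}(\mathbf{b},\mathbf{S}(0))$, the linearization $\xi_0=\mathbf{L}\mathbf{J}(\mathbf{b})(\zeta-\mathbf{b})$ thus has asymptotic covariance $\Gamma$. For bounded $\xi_0$ we have $|\zeta-\mathbf{b}|=O(\epsilon)$. Hence $\det\mathbf{J}(\zeta)/\det\mathbf{J}(\mathbf{b})\to1$ and
\[
|\xi-\xi_0|=O(\Delta\epsilon)=O\big(\sqrt{\Delta^5/\Omega}\big)\to0\,.
\]
The density of $\xi$ under this Gaussian therefore also approaches that of $\mathcal{N}(0,\Gamma)$, which proves (III).

\begin{table}
\centering
\caption{Order of the minimax error for 11 observations with gaps of at least $\Delta=\Omega^\kappa$, and asymptotic validity of the Gaussian backward solution in the sense of (III).}
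\vspace{1ex}
\begin{tabular}{cccc}
\hline\hline
range of $\kappa$ & best design & equal gaps & Gaussian\\
\hline
$(0,1/5)$ & $\Omega^{-(1-\kappa)/2}$ & $1$ & exact\\
$(1/5,9/29)$ & $\Omega^{-(1-\kappa)/2}$ & $1$ & fails\\
$(9/29,1/3)$ & $\Omega^{-9(1-3\kappa)/2}$ & $1$ & fails\\
$[1/3,1)$ & $1$ & $1$ & fails\\
\hline\hline
\end{tabular}
\label{tab}
\end{table}

Table \ref{tab} specializes the results to the 11 observations used in \cite{RO}. At $\kappa=9/29$ the best error jumps from $\Omega^{-10/29}$ to $\Omega^{-9/29}$. Since $\kappa_n>1/5$ for all $n\ge3$, there is always a range in which the accuracy $\sqrt{\Delta/\Omega}$ is attainable although no Gaussian describes the backward solution. These limits concern gaps of many periods, and they do not conflict with the simulations at fixed size in \cite{RO}.

The jump is a global effect. If $\omega_0$ were known beforehand to within $1/(2\Delta)$, the last step of our estimator could be taken directly, and the error would be $O(\sqrt{\Delta/\Omega})$ for all $\Delta\ll\Omega^{1/3}$. An analysis confined to such a neighborhood of the true parameter cannot detect the loss.

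Several of the mechanisms have counterparts elsewhere. Aliasing of continuous time models under regular sampling is classical \cite{Phi}, as is the threshold effect in frequency estimation \cite{RB}. The successive determination of whole periods in (\ref{ladder}) is borrowed from multiple wavelength interferometry \cite{CW}. The scale $\Omega^{1/3}$ is that of mixing along closed streamlines by shear and diffusion \cite{RY}, and the bending of a Gaussian along a curved orbit is familiar in orbital mechanics \cite{JAA}. The estimates (\ref{key}) and (\ref{count}) turn these mechanisms into sharp limits for the exact jump process.

So far both species were measured. The lower bounds in (I) and (II) remain valid when one of them is hidden, or under any other measurement of the current state whose noise does not depend on $\theta$, because the measurement can be included in the random seed. Our upper bound does require both species.

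We have not treated the critical windows $\Delta\asymp\Omega^{\kappa_n}$ and $\Delta\asymp\Omega^{1/5}$, a growing number of observations, or experiments which last until extinction. Also, (III) concerns the state posterior across one gap, and it does not determine the error of the estimator obtained by maximizing the Gaussian likelihood. It would be interesting to know whether a backward expansion in the coordinates $(\omega,\phi)$, summed over winding numbers, attains (\ref{rate}) with the best constant.

\end{document}
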